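# On sampled-data model predictive control with near-optimal prescribed performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether sampled-data model predictive control (MPC) without terminal conditions keeps the tracking error in a funnel whenever some piecewise constant input does so with room to spare. The model is exact, the stage cost is the squared error, and the sampling may be non-uniform. For relative-degree-one systems satisfying Lipschitz conditions, we prove initial and recursive feasibility for every horizon, provided that some step input stays within the fraction $1/4-10\kappa\tau$ of the funnel and leaves an explicit reserve to the input bound. Here $\tau$ bounds the step length, and the rate $\kappa$ is invariant under scaling of the funnel. The constant $1/4$ cannot be improved for any fixed number of prediction steps. For systems of relative degree $r$ in output-feedback form, every fraction below $1/(1+\Lambda_r)$ suffices, given short steps, enough prediction steps and enough input reserve. Here $\Lambda_r$ is the de Boor–Shadrin constant of spline theory. In both cases the output constraint is redundant, and for this property the constants are sharp.

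## I. Introduction

Model predictive control (MPC) is well defined only as long as its optimal control problems (OCPs) remain solvable. This is commonly secured by terminal conditions or long horizons [2]. For output tracking within a prescribed funnel, both can be avoided by exploiting the relative degree and the stability of the internal dynamics [3], [4], [5].

Dennstädt, Lanza and Worthmann [1] carried this approach over to step inputs on possibly non-uniform partitions. Their certificate of feasibility is the model-free feedback from [6], and it is valid for every continuous non-negative stage cost. The resulting step length is at most the smallest radius of the funnel divided by the maximal speed of the reference. They ask how to reduce this conservatism and how to accommodate a given input bound. Sufficient sampling rates are developed further in [7, Ch. 5]. Event-triggered funnel control is studied in [8], and MPC with variable hold times and terminal sets in [9].

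We reverse the order of the design and regard the partition and the input bound as given. Then no controller can succeed unless some step input, chosen with knowledge of the entire future, keeps the error in the funnel. *How far is this necessary condition from being sufficient for MPC?* To our knowledge, this question has not been considered.

For the squared error as stage cost, the gap is essentially a constant factor in the width of the funnel. For relative degree one, under Lipschitz conditions and with an input reserve, the factor tends to four as the steps become short compared with the time scales of the plant and of the funnel's shape. No condition on the horizon is needed. For relative degree $r$ in output-feedback form, the factor tends to $1+\Lambda_r$ if, in addition, the horizon contains enough steps. Beyond the necessary condition, tightened by this factor, nothing ties the step length to the width of the funnel or to the speed of the reference.

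The closest mathematical results concern a single least-squares fit by splines. Ciesielski [10] bounded the maximum norm of the orthogonal projector onto linear splines by $3$, using diagonal dominance. Shadrin [11] proved de Boor's conjecture that a knot-independent bound exists in every degree; see [13] for decay estimates and [14] for perturbed spline spaces. Our theorems are closed-loop versions of these results for nonlinear plants, including active input constraints in the scalar first-order case. The link between splines and optimal control is classical [15], and exponential decay of sensitivities is an established tool in MPC [16].

Section II specifies the systems and the objective. Section III contains the algorithm and the results, Section IV an example, and Section V conclusions. All proofs are in the appendix.

**Nomenclature.** $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. A partition $\mathcal P=(t_k)_{k\in\mathbb N_0}$ is a strictly increasing, unbounded sequence of nodes, with steps $h_k:=t_{k+1}-t_k$ and $|\mathcal P|:=\sup_k h_k$. A step input is constant on each $[t_k,t_{k+1})$. For a measure $\mu$ on $\mathbb R_{\ge0}$, we write $(\mu*\rho)(t):=\int_{[0,t-t_0]}\rho(t-s)\,\mathrm d\mu(s)$.

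## II. System class and control objective

### A. System class

Our first class consists of the systems of [1],
$$\dot y(t)=f(\mathbf T(y)(t))+g(\mathbf T(y)(t))\,u(t),\qquad y|_{[t_0-\sigma,t_0]}=y^0, \tag{1}$$
with $u(t),y(t)\in\mathbb R^m$. The functions $f,g,y^0$ are continuous, and the causal operator $\mathbf T$ maps continuous functions to locally essentially bounded ones. We abbreviate $F(y):=f\circ\mathbf T(y)$ and $G(y):=g\circ\mathbf T(y)$, fix $u_{\max}>0$, and add Lipschitz conditions.

**Assumption II.1.** There are a finite Borel measure $\mu$ on $\mathbb R_{\ge0}$ and constants $g_{\min}>0$, $\gamma\ge0$ with the following properties.

(i) For all continuous $y_1,y_2$ with history $y^0$, almost everywhere,
$$\|F(y_1)-F(y_2)\|+u_{\max}\|G(y_1)-G(y_2)\|\le\mu*\|y_1-y_2\|.$$

(ii) For every response $y$ to an input bounded by $u_{\max}$, all $s,t\ge t_0$ and all $c\in\mathbb R^m$,
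$$\langle c,G(y)(t)c\rangle\ge g_{\min}\|c\|^2,\qquad \|G(y)(t)-G(y)(s)\|\le\gamma g_{\min}|t-s|.$$

Our second class has relative degree $r\ge1$ and is in output-feedback form:
$$\dot x_i=x_{i+1}+F_i(y)\quad(1\le i<r),\qquad \dot x_r=F_r(y)+\Gamma u,\qquad y=x_1. \tag{2}$$
The initial data are fixed and $\Gamma$ is an invertible matrix. The operators $F_i$ have locally essentially bounded values and satisfy
$$\sum_{i=1}^r\|F_i(y_1)-F_i(y_2)\|\le\mu*\|y_1-y_2\|$$
for a finite measure $\mu$. For this class we set $\gamma:=0$. By the Byrnes–Isidori form, it contains every linear minimum-phase system of strict relative degree $r$.

In both classes, Picard iteration and Grönwall's lemma show that responses are unique and global, and that they depend continuously on the values of a step input.

### B. Control objective

Let $y_{\rm ref}$ be continuous and let $\psi\in W^{1,\infty}$ satisfy $\inf\psi>0$. The error $e:=y-y_{\rm ref}$ is required to obey $\|e(t)\|\le\psi(t)$ for all $t\ge t_0$.

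**Definition II.2.** A step input $v$ is a *$\lambda$-witness* if its response $z$ satisfies $\|z(t)-y_{\rm ref}(t)\|\le\lambda\psi(t)$ for all $t\ge t_0$.

Thus the objective is achievable on $\mathcal P$ exactly if a $1$-witness bounded by $u_{\max}$ exists. A $\lambda$-witness requires, in particular, $\|e(t_0)\|\le\lambda\psi(t_0)$. The controller never uses a witness.

With $\omega(s):=\sup\{\psi(t)/\psi(t') : |t-t'|\le s\}$, we define
$$\kappa:=\max\Big\{\|\dot\psi/\psi\|_\infty,\ \gamma,\ \int\omega\,\mathrm d\mu\Big\}.$$
This rate is finite and does not change when $\psi$ is multiplied by a positive constant.

## III. Sampled-data MPC

We study the scheme of [1] with its quadratic stage cost and input weight zero. Horizons end at nodes, and they may vary between iterations.

**Algorithm 1.** Given $\mathcal P$, $y_{\rm ref}$, $\psi$ and $u_{\max}$, start with $\hat t=t_0$.

1. Choose $0<\delta\le T$ such that $\hat t+\delta$ and $\hat t+T$ are nodes.
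2. Among the step inputs on $[\hat t,\hat t+T]$ that continue the input applied so far,
$$\text{minimize}\quad J(u):=\int_{\hat t}^{\hat t+T}\|e(t)\|^2\,\mathrm dt\quad\text{subject to}\quad\|u(t)\|\le u_{\max},\ \ \|e(t)\|\le\psi(t). \tag{3}$$
3. Apply any minimizer on $[\hat t,\hat t+\delta)$, replace $\hat t$ by $\hat t+\delta$, and repeat.

We call the output constraint *redundant* if deleting it leaves the set of minimizers of (3) unchanged in every iteration.

**Theorem III.1.** Let (1) satisfy Assumption II.1, let $|\mathcal P|\le\tau$, and let $\lambda\ge0$ satisfy
$$\lambda+10\kappa\tau\le\tfrac14. \tag{4}$$
Suppose that there is a $\lambda$-witness $v$ such that, on each $[t_k,t_{k+1})$,
$$\|v(t)\|\le u_{\max}-\frac{2\psi(t)}{g_{\min}\theta_k},\qquad\theta_k:=\begin{cases}\tau,&m=1,\\ h_k,&m\ge2.\end{cases} \tag{5}$$
Then Algorithm 1 is initially and recursively feasible for all choices of horizons, shifts and minimizers. The output constraint is redundant, and $\|e(t)\|\le(\frac34+\lambda+3\kappa\tau)\psi(t)$ for all $t\ge t_0$.

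For $m=1$, the reserve in (5) does not grow when the partition is refined, because $\tau$ is only an upper bound for the steps. If, moreover, $\kappa=0$, then every uniform positive reserve suffices.

**Remark III.2.** For bounded $y_{\rm ref}$, let $\pi$ be the projection onto a ball containing the values of $y^0$ and all outputs allowed by the funnel. Replacing $\mathbf T(y)$ by $\mathbf T(\pi y)$ does not alter (3). For feasibility, it is therefore enough that the modified system satisfies Assumption II.1. This holds if $f,g$ are locally Lipschitz, $g$ is positive definite, $y^0$ is Lipschitz, and $\mathbf T(y)$ consists of $y$, delayed copies of $y$, and states of exponentially stable linear systems driven by $y$.

For higher relative degree, consider the $L^2$-orthogonal projector onto the $C^{r-1}$ splines of degree $r$ with finitely many knots in a compact interval. Let $\Lambda_r$ be the supremum of its $L^\infty$-operator norm over all knot sequences. It is known that $\Lambda_1=3$ and $2r+1\le\Lambda_r<\infty$ [10], [11].

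**Theorem III.3.** For every $r\ge1$ there is $C_r>0$, and for every $\eta>0$ there are $N\in\mathbb N$ and $\varepsilon_0>0$ depending only on $r$ and $\eta$, such that the following holds for system (2). Suppose that

- $|\mathcal P|\le\tau\le1$ and $\kappa\tau\le\varepsilon_0$;
- there is a $\lambda$-witness $v$ with $(1+\Lambda_r+\eta)\lambda\le1$;
- $u_{\max}\in(0,\infty]$ satisfies $\|v(t_k)\|+C_r\|\Gamma^{-1}\|\psi(t_k)h_k^{-r}\le u_{\max}$ for all $k$;
- in every iteration, $[\hat t+\delta,\hat t+T]$ consists of at least $N$ steps.

Then Algorithm 1 is initially and recursively feasible. The output constraint is redundant, and $\|e(t)\|\le(1+\Lambda_r+\eta)\lambda\psi(t)$ for all $t\ge t_0$.

In particular, $N$ depends neither on the plant nor on the ratios of the step lengths. The next result shows what cannot be improved.

**Theorem III.4.** Consider the scalar system $y^{(r)}=u$ with zero initial state and $\psi\equiv1$, so that $\kappa=0$. Fix $\tau>0$ and $N\ge1$. In each case below there are a partition with $|\mathcal P|\le\tau$, a bounded Lipschitz reference and a bounded $\lambda$-witness for which the stated failure occurs for all sufficiently large $u_{\max}$.

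(i) Let $r=1$ and $\lambda>1/4$. Algorithm 1 with a shift of one step and a horizon of $N$ steps becomes infeasible. For $N=1$, the partition can be taken uniform.

(ii) Let $r=1$ and $\lambda>0$, and replace $J$ by zero. Then the same failure occurs on a uniform partition for some choice of minimizers.

(iii) Let $r\ge1$ and $\lambda>1/(1+\Lambda_r)$. Without the output constraint, the error leaves the funnel for some shift, with a horizon extending $N$ steps beyond it.

(iv) Let $r\ge2$ and $\lambda>0$. Algorithm 1 becomes infeasible if its first horizon has fewer than $r$ steps.

By (ii), no argument that is valid for every stage cost can yield Theorem III.1. Our proof clips a predicted output, at the nodes, to a tube of radius $\frac34\psi$ around the response of the witness, and shows that this lowers the cost. Ciesielski's diagonal dominance supplies the gain, which has to outweigh the effects of memory and of saturated steps. For Theorem III.3, we show that consecutive predictions nearly agree just after an update. The closed-loop error is therefore nearly orthogonal to all B-splines, and Shadrin's theorem applies.

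## IV. Example

Let $\dot y=u$, $y(0)=0$, $y_{\rm ref}(t)=\sin t$ and $\psi\equiv10^{-4}$, with uniform step $h$. The bound of [1] requires $h\le10^{-4}$.

The piecewise linear interpolant of the reference has error at most $h^2/8$ and slope at most $1$ in modulus. For $h\le0.014$, its derivative is therefore a $\frac14$-witness. Since $\kappa=0$, Theorem III.1 gives feasibility for these $h$, every horizon and every $u_{\max}>1$.

These values are close to the limits of any controller. On a step with midpoint $c$, every affine function has error at least $\frac12|\sin c|(1-\cos\frac h2)$. For $h=0.041$, this exceeds $\psi$ on some step. Moreover, comparing the times $\pi\pm0.1$ shows that $u_{\max}\ge0.997$ is necessary.

Witnesses are also available for nonlinear plants.

**Proposition IV.1.** Let $y_{\rm ref}$ be the response of (2) to a Lipschitz input $u_{\rm ref}$. If $|\mathcal P|\le\tau\le1$ and $\kappa\tau$ is below a threshold depending only on $r$, then a $\lambda$-witness exists with
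$$\lambda=C\,\|\Gamma\|\,\|\dot u_{\rm ref}\|_\infty\,\tau^{r+1}/\inf\psi,$$
where $C$ depends only on $r$.

For such references and narrow funnels, Theorem III.3 thus permits steps of order $(\inf\psi)^{1/(r+1)}$.

## V. Conclusion

Under the stated conditions, least-squares MPC loses only a universal factor in funnel width against step inputs that know the whole future and leave an input reserve. The results require an exact model and input weight zero. For stiff plants with wide funnels, (4) can be more restrictive than the bound of [1]. For $r\ge2$, our values of $N$ and $\varepsilon_0$ are not explicit, and sharpness of $1/(1+\Lambda_r)$ is proved for redundancy of the output constraint only. Whether it is also the threshold for feasibility remains open.

## Appendix

Put $\varepsilon:=\kappa\tau$. Functions are considered on an interval $[t_0,b]$ that ends at a node, and integrals without limits extend over this interval. Let $\|d\|_\psi:=\sup_{[t_0,b]}\|d\|/\psi$. On an interval of length $\tau$, the function $\psi$ varies by a factor of at most $\mathrm e^\varepsilon$. The definition of $\kappa$ and Fubini's theorem give
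$$\mu*\|d\|\le\kappa\|d\|_\psi\,\psi,\qquad\int\psi\,(\mu*\|d\|)\le\kappa\int\psi\|d\|. \tag{6}$$

### A. Relative degree one

In this part, all inputs are step inputs bounded by $u_{\max}$. By (4), we have $\varepsilon\le1/40$, and hence $\mathrm e^\varepsilon\le1+1.02\varepsilon$ and $(1+\varepsilon/2)\mathrm e^\varepsilon\le1.04$.

Let $\varphi_j$ be the piecewise linear hat function at $t_j$. Set $w_j:=\int\psi\varphi_j$ and $\Pi d:=\sum_jd(t_j)\varphi_j$. The difference $d=y_1-y_2$ of two responses satisfies
$$\dot d=G(y_1)(u_1-u_2)+R,\qquad\|R\|\le\mu*\|d\|. \tag{7}$$

**Lemma A.1.** For such $d$, put $a:=\max_j\|d(t_j)\|/\psi(t_j)$ and $S:=\sum_jw_j\|d(t_j)\|$. Then
$$\|d\|_\psi\le(1+4\varepsilon)a,\qquad\|d-\Pi d\|_\psi\le2.2\,\varepsilon a,$$
$$\int\psi\|d\|\le1.1\,S,\qquad\int\psi\|d-\Pi d\|\le2.2\,\varepsilon S.$$

*Proof.* On $I=[t_k,t_{k+1}]$, let $c:=u_1-u_2$, let $\rho:=\int_I\mu*\|d\|$, and let $\bar G$ be the mean of $G(y_1)$. Then $\|G(y_1)-\bar G\|\le\varepsilon g_{\min}/2$. Integrating (7) gives
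$$g_{\min}h_k\|c\|\le\|d(t_k)\|+\|d(t_{k+1})\|+\rho.$$
For $t\in I$,
$$(d-\Pi d)(t)=\int_I\Big(\mathbf 1_{s\le t}-\frac{t-t_k}{h_k}\Big)\dot d(s)\,\mathrm ds.$$
The kernel has mean zero and modulus at most one. Subtracting $\bar Gc$ from $\dot d$ therefore yields, on $I$,
$$\|d-\Pi d\|\le(1+\tfrac\varepsilon2)\rho+\tfrac\varepsilon2\big(\|d(t_k)\|+\|d(t_{k+1})\|\big). \tag{8}$$
With (6), this gives $\|d-\Pi d\|_\psi\le1.04\,\varepsilon(\|d\|_\psi+a)$. Since $\|\Pi d\|_\psi\le(1+1.02\varepsilon)a$, the first two claims follow.

Next, multiply (8) by $\psi$, integrate over $I$, and sum over the steps. Use (6) and the inequality $\frac12\int_I\psi\le\mathrm e^\varepsilon\int_I\psi\varphi_j$ for $j=k,k+1$. The result is
$$\int\psi\|d-\Pi d\|\le1.04\,\varepsilon\Big(\int\psi\|d\|+S\Big).$$
Together with $\int\psi\|\Pi d\|\le S$, this proves the other two claims. ∎

Let $z$ be the response to the witness. Call an input on $[t_0,t_k]$ *safe* if $\xi:=(y-z)/\psi$ satisfies $\|\xi(t_j)\|\le3/4$ for all $j\le k$. By Lemma A.1, a safe input yields
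$$\|e\|\le(\tfrac34+3\varepsilon+\lambda)\psi\le\psi. \tag{9}$$

**Lemma A.2.** Let $\|p\|\le3/4$. Every safe input on $[t_0,t_k]$ has a safe extension to $[t_0,t_{k+1}]$, by a constant $c$, such that either

(a) $\xi(t_{k+1})=p$, or

(b) $m=1$, $c=nu_{\max}$ with $n\in\{-1,1\}$, and
$$n\xi(t_k)+\frac{3h_k}{2\tau}\le n\xi(t_{k+1})<np.$$

*Proof.* Put $\Delta:=u_{\max}-\|v(t_k)\|$. If $m=1$, let $\mathcal K:=[-u_{\max},u_{\max}]$. Otherwise, let $\mathcal K$ be the closed ball of radius $\Delta$ about $v(t_k)$. By Brouwer's theorem, the map
$$c\mapsto\operatorname{proj}_{\mathcal K}\big(c+p-\xi(t_{k+1};c)\big)$$
has a fixed point $c\in\mathcal K$.

If (a) fails, then $c\in\partial\mathcal K$ and $p-\xi(t_{k+1})=\beta n$, where $\beta>0$ and $n$ is the outer unit normal at $c$. Moreover, $c-v(t_k)=\Delta'n$ with $\Delta'\ge\Delta$. Lemma A.1 gives $\|y-z\|_\psi\le1.1(\frac34+\beta)$. Hence (5), (6) and (7) imply, on the new step,
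$$\langle n,\dot\xi\rangle\ge2/\theta_k-2.2\,\kappa(\tfrac34+\beta). \tag{10}$$
Integration yields
$$\tfrac32-\beta\ge2h_k/\theta_k-2.2\,\varepsilon(\tfrac34+\beta).$$
For $m\ge2$ we have $\theta_k=h_k$, and this inequality is impossible. For $m=1$ it implies $\beta\le2$, so that (10) gives $n\dot\xi\ge3/(2\tau)$. This proves (b), which also shows $|\xi(t_{k+1})|\le3/4$. ∎

*Proof of Theorem III.1.* Assume that the input applied up to $\hat t$ is safe, as is trivially the case for $\hat t=t_0$. Let $u$ be any continuation to $b=\hat t+T$, with response $y$. We do not require $y$ to satisfy the output constraint.

Let $p_j$ be the projection of $(y-z)(t_j)/\psi(t_j)$ onto the ball of radius $3/4$ about the origin. Starting at $\hat t$, apply Lemma A.2 successively with the targets $p_j$. This gives a safe continuation $\bar u$, with response $\bar y$ and error $\bar e$.

Put $d:=y-\bar y$ and $\xi:=(\bar y-z)/\psi$, and define $S$ as in Lemma A.1. Call a node $t_j>\hat t$ *exact* if it was reached in case (a), and *lagging with sign $n$* if it was reached in case (b).

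*Step 1: exact nodes.* Let $t_j$ be exact with $d(t_j)\ne0$, and put $n:=d(t_j)/\|d(t_j)\|$. Then $\xi(t_j)=\frac34n$. On an adjacent step $I\subset[t_0,b]$, with length $h$ and other endpoint $t'$,
$$\int_I\varphi_j\langle n,\Pi(\bar y-z)\rangle\ge\frac{3h}4\Big(\frac{\psi(t_j)}3-\frac{\psi(t')}6\Big)\ge\frac{1-2\varepsilon}4\int_I\psi\varphi_j.$$
Lemma A.1 for $\bar y-z$, the witness property and (4) now give
$$\int\varphi_j\langle n,\bar e\rangle\ge\big(\tfrac14-\tfrac\varepsilon2-1.65\,\varepsilon-\lambda\big)w_j\ge7\varepsilon w_j. \tag{11}$$

*Step 2: lagging nodes.* Let $S'$ be the part of the sum $S$ that comes from lagging nodes. We claim that $S'\le3\varepsilon S$. Only $m=1$ needs consideration.

If $t_j$ is lagging with sign $n$, then $np_j>n\xi(t_j)\ge-3/4$. It follows that $n(y-z)(t_j)/\psi(t_j)\ge np_j$, and hence $nd(t_j)>0$.

Let $t_{i+1},\dots,t_l$ be a maximal run of consecutive lagging nodes with the same sign $n$. Summing the inequalities in (b) shows $t_l-t_i\le\tau$. Furthermore, $nd(t_i)\le0$. Otherwise $t_i$ would be exact with $n\xi(t_i)=3/4$, contradicting (b) on the next step.

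On $[t_i,t_l)$ we have $\bar u=nu_{\max}$, so (7) gives $n\dot d\le\mu*|d|$. Therefore
$$|d(t_j)|\le\int_{t_i}^{t_l}\mu*|d|\qquad(i<j\le l).$$
The hat functions of the run are supported in $[t_i,t_i+2\tau]$. Thus the run contributes at most
$$2\tau\,\mathrm e^{2\varepsilon}\int_{t_i}^{t_l}\psi\,(\mu*|d|)$$
to $S'$. The intervals $(t_i,t_l)$ of different runs are disjoint. By (6) and Lemma A.1, $S'\le2.2\,\mathrm e^{2\varepsilon}\varepsilon S\le3\varepsilon S$.

*Step 3: comparison of costs.* Write $d=\Pi d+(d-\Pi d)$. Use (11) at exact nodes, and $\|\bar e\|\le\psi$ for all remaining terms. Then
$$\int\langle d,\bar e\rangle\ge7\varepsilon(S-S')-S'-2.2\,\varepsilon S\ge0.$$
Since $d$ vanishes before $\hat t$, we obtain
$$J(u)\ge J(\bar u)+\int\|d\|^2. \tag{12}$$

Without the output constraint, (3) has a minimizer by compactness. By (12), every such minimizer has $d=0$. It is therefore safe and satisfies (9). Consequently, the problems with and without the output constraint have the same minimizers, and the applied input remains safe. Induction completes the proof. ∎

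### B. Higher relative degree

In this part, $C$ denotes constants depending only on $r$, and $\varepsilon$ lies below a threshold depending only on $r$. The symbol $\mathcal I$ denotes integration from $t_0$.

For $t_j<b$, let $B_j$ be the B-spline of degree $r$ with knots $\min\{t_i,b\}$, $j\le i\le j+r+1$, and let $E_j$ be its support. We normalize by $\int B_j=|E_j|/(r+1)$, so that $\sum_jB_j\le1$. Let $\mathcal S_k$ be the span of the $B_j$ with $j\ge k$, with coefficients in $\mathbb R^m$. It consists exactly of the functions $\mathcal I^ru$, where $u$ is a step input vanishing before $t_k$. Let $P_k$ be the orthogonal projector onto $\mathcal S_k$.

Besides $\Lambda_r<\infty$, we use two published facts.

- (de Boor; see [17, Ch. 5, §4].) There are functions $B_j^*$, supported in $E_j$ and bounded by $C/|E_j|$, such that $\int sB_j^*$ is the coefficient of $B_j$ in every spline $s$ of degree $r$ on the partition.
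- (Demko [12]; see [13, Thm. 5.2].) If a matrix $A$ is banded and $\|A\|_\infty,\|A^{-1}\|_\infty\le c$, then $|(A^{-1})_{jl}|\le c'q^{|j-l|}$. Here $c'$ and $q\in(0,1)$ depend only on $c$ and the bandwidth.

We write $[\phi]_j:=\|\int\phi B_j\|\big/\int\psi B_j$.

**Lemma A.3.** There is $\vartheta\in(0,1)$, depending only on $r$, such that for bounded measurable $\phi$ and $t\in[t_i,t_{i+1}]$,
$$\|P_k\phi(t)\|\le C\psi(t)\sum_{j\ge k}\vartheta^{|i-j|}[\phi]_j. \tag{13}$$
Moreover, $\|P_k\phi\|_\psi\le(\Lambda_r+C\varepsilon)\|\phi\|_\psi$.

*Proof.* By restricting to $[t_k,b]$ and taking scalar products with unit vectors, we may assume $k=0$ and $m=1$.

Extend $\phi$ by zero to one additional step $[t_0-H,t_0]$, and let $s_H$ be its projection onto all splines on the extended partition. Then $\|s_H\|_\infty\le\Lambda_r\|\phi\|_\infty$ and $\|s_H\|_{L^2}\le\|\phi\|_{L^2}$. By the second bound, the polynomial piece on the added step has value and derivatives $O(H^{-1/2})$ at $t_0$. Every limit point of $s_H|_{[t_0,b]}$ as $H\to\infty$ thus lies in $\mathcal S_0$. Since $\phi-s_H\perp\mathcal S_0$, it equals $P_0\phi$. Hence $\|P_0\phi\|_\infty\le\Lambda_r\|\phi\|_\infty$.

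The matrix with entries $A_{jl}:=\int B_jB_l/\int B_j$ is banded, and $\|A\|_\infty\le1$. The coefficient vector of $P_0\phi$ is $A^{-1}\beta$, where $\beta_j=\int\phi B_j/\int B_j$. Any given $\beta$ arises from $\phi=\sum_j\beta_j(\int B_j)B_j^*$, which is bounded by $C\|\beta\|_\infty$. Thus $\|A^{-1}\|_\infty\le C$. Demko's theorem gives (13) with $\vartheta=\sqrt q$, once $\mathrm e^\varepsilon\le q^{-1/2}$.

Finally, fix $t$ and split $\phi=\psi(t)\phi/\psi+\phi'$. The projection of the first term is bounded by $\Lambda_r\psi(t)\|\phi\|_\psi$. The second term satisfies
$$[\phi']_j\le\big(\mathrm e^{\varepsilon(|i-j|+r+2)}-1\big)\|\phi\|_\psi.$$
By (13), its projection at $t$ is at most $C\varepsilon\psi(t)\|\phi\|_\psi$. ∎

**Lemma A.4.** Consider the responses of (2) to all step inputs that agree with a given one before $t_k$.

(i) The difference $d$ of two of them satisfies $\|d-P_kd\|_\psi\le C\varepsilon\|d\|_\psi$.

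(ii) The cost $\int_{t_k}^b\|e\|^2$ attains its minimum among them. Every minimizer satisfies $[e]_j\le C\varepsilon\|e\|_\psi$ for all $j\ge k$.

*Proof.* Fix one such response $y$. For continuous $d$ vanishing up to $t_k$, put
$$V(d):=\sum_{l=1}^r\mathcal I^l\big(F_l(y+d)-F_l(y)\big).$$
Integrating (2) shows that $y+d$ is another such response if and only if $d-V(d)\in\mathcal S_k$. In that case, $d-V(d)$ equals $\Gamma\mathcal I^r$ applied to the difference of the inputs.

Let $Q\phi:=\sum_{j\ge k}(\int\phi B_j^*)B_j$ and $Z(d):=V(d)-QV(d)$. We first show that
$$\|Z(d)-Z(d')\|_\psi\le C\varepsilon\|d-d'\|_\psi,\qquad\int\psi\|Z(d)\|\le C\varepsilon\int\psi\|d\|. \tag{14}$$
Up to $t_k$, the function $Z(d)$ vanishes. For $t\in[t_i,t_{i+1}]$ with $i\ge k$, let
$$\Omega:=[t_{\max\{k,i-r\}},\ \min\{t_{i+r+1},b\}].$$
The value $Q\phi(t)$ depends only on $\phi|_\Omega$ and is bounded by $C\sup_\Omega\|\phi\|$.

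Restart the iterated integrals in $V(d)-V(d')$ at the left end of $\Omega$. Since $\tau\le1$, this writes $V(d)-V(d')$ on $\Omega$ as a polynomial of degree less than $r$ plus a remainder bounded by $C\int_\Omega\mu*\|d-d'\|$. If $i-r\le k$, the polynomial is zero. Otherwise, $Q$ reproduces it on $[t_i,t_{i+1}]$. In both cases,
$$\|Z(d)(t)-Z(d')(t)\|\le C\int_\Omega\mu*\|d-d'\|.$$
As $\Omega$ lies within distance $(r+1)\tau$ of $t$ and $Z(0)=0$, the estimates (6) imply (14).

For (i), note that $d-Z(d)\in\mathcal S_k$. Hence $d-P_kd=Z(d)-P_kZ(d)$, and the claim follows from (14) and Lemma A.3.

For (ii), a bound on the cost bounds $d$ in $L^2$ and, by (6), bounds $V(d)$ uniformly. It therefore bounds the spline $d-V(d)$, and with it the input. So a minimizer exists.

Now let $y$ be a minimizer, $j\ge k$ and $c\in\mathbb R^m$. By (14) and the contraction principle, the equation $d=cB_j+Z(d)$ has a solution with
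$$\|d\|_\psi=O(\|c\|),\qquad\int\psi\|Z(d)\|\le C\varepsilon\|c\|\int\psi B_j.$$
Since $d-V(d)=cB_j-QV(d)\in\mathcal S_k$, the function $y+d$ is a competing response. Minimality gives
$$0\le2\int\langle e,d\rangle+\int\|d\|^2\le2\Big\langle c,\int eB_j\Big\rangle+C\varepsilon\|c\|\,\|e\|_\psi\int\psi B_j+O(\|c\|^2).$$
Letting $c\to0$ in the direction of $-\int eB_j$ proves the claim. ∎

*Proof of Theorem III.3.* Take $N>2r$, and first run the algorithm without any constraints. This is possible by Lemma A.4(ii). Let $t_{k_0}=t_0<t_{k_1}<\dots$ be the update times. Let $y_i$, defined on $[t_0,b_i]$, be the closed-loop past followed by the $i$-th optimal prediction, and let $e_i$ be its error. Fix finitely many initial iterations, and let $M$ be the maximum of $\lambda$ and their norms $\|e_i\|_\psi$. Put $\zeta:=\varepsilon+\vartheta^N$.

*Step 1: consecutive predictions.* Let $k:=k_{i+1}$ and $b:=t_{k+N}$. Both $y_i$ and $y_{i+1}$ are defined up to $b$, and their inputs agree before $t_k$. Put $d:=y_{i+1}-y_i$.

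For $k\le j<k+N-r$, the spline $B_j$ is the same for the right endpoints $b$, $b_i$ and $b_{i+1}$. Lemma A.4(ii), applied to both predictions, gives $[d]_j\le C\varepsilon M$. For the remaining $r$ indices, $[d]_j\le2M$. Thus (13) and Lemma A.4(i) imply
$$\|y_{i+1}-y_i\|\le C\zeta M\psi\qquad\text{on }[t_0,t_{k_{i+1}+r}]. \tag{15}$$

*Step 2: orthogonality in the past.* Take $b=b_i$. We claim that $[e_i]_j\le C\zeta M$ for every $j\ge0$. For $j\ge k_i$, this is Lemma A.4(ii).

Otherwise, choose $l<i$ with $k_l\le j<k_{l+1}$. Then $B_j$ is the same for $b_l$ and $b_i$, and $[e_l]_j\le C\varepsilon M$. On $E_j$,
$$e_i-e_l=\sum_{p=l}^{i-1}(y_{p+1}-y_p).$$
The term with index $p$ vanishes up to $t_{k_{p+1}}$, so at most $r$ terms are non-zero on $E_j$. Each of them obeys (15) there, because $j+r+1\le k_{p+1}+r$. This proves the claim. By (13), $\|P_0e_i\|_\psi\le C\zeta M$.

*Step 3: the error bound.* Let $z$ be the response to the witness. Then
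$$e_i=P_0e_i+(\mathrm{id}-P_0)(y_i-z)+(\mathrm{id}-P_0)(z-y_{\rm ref}).$$
Estimate the three terms by Step 2, Lemma A.4(i) and Lemma A.3, respectively. We obtain
$$M\le(1+\Lambda_r)\lambda+C\zeta M.$$
For $\varepsilon_0$ small and $N$ large in terms of $r$ and $\eta$, it follows that $M\le(1+\Lambda_r+\eta)\lambda\le1$.

*Step 4: the constraints.* Let $u$ be the input producing $y_i$, and put $d:=y_i-z$, so that $\|d\|_\psi\le2$. With $V$ based at $z$, we have $\Gamma\mathcal I^r(u-v)=d-V(d)$. On $[t_k,t_{k+1}]$, the function $V(d)$ differs from a polynomial of degree less than $r$ by at most $C\varepsilon\psi(t_k)$. Hence a polynomial of degree at most $r$, whose coefficient of $t^r$ is $\Gamma(u-v)(t_k)/r!$, is bounded by $C\psi(t_k)$ on this step. By scaling,
$$\|(u-v)(t_k)\|\le C_r\|\Gamma^{-1}\|\psi(t_k)h_k^{-r}.$$
Thus every minimizer in every unconstrained run satisfies both constraints of (3). By induction, the constrained and the unconstrained algorithm have the same minimizers. ∎

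*Proof of Proposition IV.1.* Define $V$, $Q$ and $Z$ as above, with $y=y_{\rm ref}$, $k=0$ and $b=\infty$. The first estimate in (14) is unchanged. Put $U:=\Gamma\mathcal I^{r+1}\dot u_{\rm ref}$. The local argument for (14), now with a Taylor polynomial of degree $r$, gives
$$\|U-QU\|_\infty\le C\|\Gamma\|\|\dot u_{\rm ref}\|_\infty\tau^{r+1}.$$
By contraction, $d=Z(d)-(U-QU)$ has a solution with $\|d\|_\psi\le2\|U-QU\|_\psi$. It satisfies $d-V(d)+U\in\mathcal S_0$, which means that $y_{\rm ref}+d$ is the response to a step input. ∎

### C. Proof of Theorem III.4

*Parts (i) and (ii).* We may assume $\lambda<1/2$. For $0<\nu<\lambda/2$, let $W$ be the trapezoid on $[0,1]$ that vanishes at both ends and equals $\lambda$ on $[\nu,1-\nu]$. Set
$$y_{\rm ref}(t_k+sh_k):=(-1)^kW(s).$$
Then $v=0$ is a $\lambda$-witness. Our partitions are eventually uniform. Hence the reference is Lipschitz, and for $u_{\max}\ge2/\inf_kh_k$ the output constraint implies the input constraint.

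With $a_k:=(-1)^{k+1}y(t_k)$,
$$(-1)^{k+1}e(t_k+sh_k)=(1-s)a_k-sa_{k+1}+W(s).$$
The output constraint requires $|a_k|\le1$ and, at $s=\nu$,
$$a_{k+1}-a^*\ge\chi\,(a_k-a^*),\qquad a^*:=\frac{1-\lambda}{1-2\nu}<1,\quad\chi:=\frac{1-\nu}\nu>1. \tag{16}$$
Checking $s=0,\nu,1-\nu,1$ shows that (16) is also sufficient when $a_k,a_{k+1}\in[0,1]$.

Once $a_k>a^*$, inequality (16) forces infeasibility after finitely many steps. On the other hand, put $\alpha:=(1-a^*)\chi^{-N}$. From every $a_k\in[0,a^*]$, the prediction
$$a_{k+i}=a^*+\chi^{i-1}\alpha\qquad(1\le i\le N) \tag{17}$$
is feasible. For zero cost it is a minimizer at $k=0$, which proves (ii).

For (i), the cost of step $k$ equals
$$\frac{h_k}3\Big(a_{k+1}-\frac{a_k}2-\beta\Big)^2,\qquad\beta:=\tfrac32\lambda(1-\nu),$$
up to a term independent of $a_{k+1}$. Since $\lambda>1/4$, we can choose $\nu$ so small that $2\beta>a^*$. Put $\zeta:=\frac12\min\{\alpha,\beta-a^*/2\}$. Choose the partition such that
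$$h_{k+1}+\dots+h_{k+N-1}\le\zeta^2h_k/3\qquad\text{for all }k\le1+1/\zeta.$$
For $N=1$, this condition is void.

For such $k$, suppose $a_k\in[0,a^*]$ and let $p:=\min\{a_k/2+\beta,\ a^*+\alpha\}$. If the optimal $a_{k+1}$ is smaller than $p$, a convex combination with (17) is a feasible prediction whose first value is $p$. It saves at least $h_k(p-a_{k+1})^2/3$ on the first step. Its remaining steps cost at most $\zeta^2h_k/3$, since $|e|\le1$. Optimality thus gives $a_{k+1}\ge p-\zeta$.

Consequently, $a_{k+1}>a^*$ or $a_{k+1}\ge a_k+\zeta$. Starting from $a_0=0$, the closed loop reaches $a_k>a^*$ within $1+1/\zeta$ steps, which proves (i).

*Part (iii).* By the definition of $\Lambda_r$, there are knots in an interval $I$ and an interior point $t^*$ such that the kernel $K$ of the spline projector $P$ satisfies
$$\int_I|K(t^*,s)|\,\mathrm ds>1/\lambda-1.$$
After scaling, all steps are at most $\tau$. Choose a smooth $y_{\rm ref}$ supported in the interior of $I$, bounded by $\lambda$, equal to $-\lambda$ at $t^*$, and close in $L^1$ to $\lambda\operatorname{sign}K(t^*,\cdot)$. Then $v=0$ is a $\lambda$-witness, and $(Py_{\rm ref}-y_{\rm ref})(t^*)>1$.

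Add $r$ steps of length $h$ before $I$ and $N$ such steps after it. After a translation in time, take the resulting interval as the first horizon, and let the first shift end at the right end of $I$.

Some response equals $Py_{\rm ref}$ on $I$ and is bounded on the added steps, uniformly as $h\to0$. Indeed, the sampled integrator chain reaches any state in $r$ steps, and the required state stays bounded when time is rescaled by $h$. On the right, continue the last polynomial piece.

Comparison with this response and Pythagoras' theorem show that the unconstrained optimum satisfies $\|y-Py_{\rm ref}\|_{L^2(I)}^2=O(h)$. The spline space on $I$ is finite-dimensional, so the convergence is uniform. Hence $e(t^*)>1$ for small $h$.

*Part (iv).* Let $h_k=\tau$ for $k\ge r-1$, and let $B_0$ be the B-spline with knots $t_0,\dots,t_{r+1}$. The derivative formula for B-splines gives $|\dot B_0|\le r/\tau$.

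Given $a>0$, choose $t_{r-1}-t_0\le\tau$ so small that $z:=aB_0$ is bounded by $\lambda/2$ on $[t_0,t_{r-1}]$. Choose a smooth, compactly supported $y_{\rm ref}$ that vanishes on this interval and stays within $\lambda$ of $z$. Then $z^{(r)}$ is a $\lambda$-witness.

The first OCP sees only the zero reference, so the algorithm applies $u=0$ on $[t_0,t_1)$. Every continuation therefore has $\int yB_0^*=0$. If the error stayed in the funnel up to $t_{r+1}$, we would obtain
$$a=\int(z-y)B_0^*\le C(1+\lambda),$$
which is false for large $a$. ∎
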